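\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}

\begin{document}

\title{A Short Proof of the Private Computation Theorem for Systematically Encoded Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Private Computation (PC), a user evaluates functions on distributed data while hiding the functions from the servers. Karpuk constructed a PC scheme which withstands $T$ colluding servers, given a systematic linear storage code, a linear space of query functions, and an MDS retrieval code of dimension $T$. Its rate depends on the minimum distance of an associated product code. We give a shorter proof of his theorem in the same generality. All queries of all iterations form one matrix, so that privacy is a single bijection and correctness is the definition of minimum distance. The rate for polynomials and Reed-Solomon codes then takes one degree bound. The same argument improves that rate whenever it is limited by the number of systematic servers.
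\end{abstract}

\section{Introduction}

\subsection{Background and Summary of Current Results}

Private Information Retrieval (PIR) \cite{chor} lets a user obtain a file without disclosing which one. Private Computation (PC) \cite{sunjafar,miro} asks the same for a function of the stored data. Karpuk \cite{karpuk} extended the star-product PIR scheme of \cite{fghk} to non-linear functions of data stored with a systematic $[N,K]$ code, where any $T$ servers may collude. His main theorem \cite[Thm.~2]{karpuk} gives the rate $\min\{D_\cE-1,K\}/N$, where $D_\cE$ is the minimum distance of the code $\cE$ in (\ref{E}) below. For Reed-Solomon codes and polynomials of degree at most $G$, he obtains the rate $\min\{H,K\}/N$, where
\begin{equation}\label{H}
H=N-G(K-1)-T.
\end{equation}

Raviv and Karpuk \cite{raviv} revisited the Reed-Solomon case and added a second scheme based on Lagrange encoding. Further polynomial schemes appear in \cite{obead1,obead2} for non-colluding servers and in \cite{zhu} for a different storage format. For arbitrary codes and query spaces, the proof in \cite{karpuk} is the only one we know.

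We reprove the main theorem of \cite{karpuk}, for the same scheme and with no added hypotheses, as Theorem~\ref{main}. The proof has two short paragraphs and uses no auxiliary results. Theorem~\ref{rs} is the Reed-Solomon case. In that case, when $H>K$, Theorem~\ref{better} raises the rate from $K/N$ to
\[
\frac{K}{G(K-1)+1}\cdot\frac{N-K-T+1}{N}.
\]

The simplification lies in the analysis, and the underlying ideas are not ours. Masking the queries with an MDS code and removing the mask by erasure decoding is the method of \cite{fghk,karpuk}. Building the masks from $T$ uniform queries is secret sharing \cite{shamir}, as used for linear queries in \cite{oneshot} and for polynomial queries in \cite{raviv}. The degree bound for a composition of polynomials is the one used in \cite{lcc,raviv}. Section~\ref{compare} lists the steps of \cite{karpuk} which we remove.

\subsection{Some Coding-Theoretic Preliminaries}

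We need only definitions. The minimum distance $D_\cE$ of a code $\cE$ is the least number of positions in which two distinct codewords differ (and is infinite for the zero code). An $[N,T]$ code $\cD$ is MDS if any $T$ columns of its generator matrix ${\bf G}_\cD$ form an invertible matrix. The coordinatewise product of vectors is written ${\bf c}\star{\bf d}$. Given distinct elements $\alpha_1,\ldots,\alpha_N$ of a field $\F$, the Reed-Solomon code $\mathcal{RS}_K(\boldsymbol\alpha)$ consists of the vectors $[f(\alpha_1),\ldots,f(\alpha_N)]$ with $f\in\F[z]$ and $\deg f<K$. It is MDS by interpolation.

\section{System Model and Problem Statement}

We use the model of \cite{karpuk}. Let $\F\subseteq\K$ be finite fields. The data ${\bf X}=[{\bf x}_1\cdots{\bf x}_K]\in\K^{M\times K}$ is encoded with an $[N,K]$ linear code $\cC$ over $\F$ as
\[
{\bf Y}={\bf X}{\bf G}_\cC=[{\bf y}_1\cdots{\bf y}_N],
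\]
and server $n$ holds ${\bf y}_n$. The encoding is \emph{systematic}, meaning that ${\bf y}_k={\bf x}_k$ for $k\le K$.

The \emph{query space} $\cQ$ is any $\F$-vector space of functions $\K^{M\times1}\to\K$. It is finite, and its elements need not be linear. The user holds $\phi_1,\ldots,\phi_B\in\cQ$, drawn from an arbitrary joint distribution, and wants all $KB$ values $\phi_b({\bf x}_k)$.

For $\psi\in\cQ$ we write $\psi({\bf Y})=[\psi({\bf y}_1),\ldots,\psi({\bf y}_N)]$. For a matrix ${\bf A}\in\cQ^{S\times N}$, we write ${\bf A}({\bf Y})$ for the matrix with entries $A_{sn}({\bf y}_n)$.

\begin{definition}
A \emph{PC scheme} with $S$ iterations is a random query matrix ${\bf P}\in\cQ^{S\times N}$ chosen by the user. Server $n$ receives column $n$ and evaluates its entries at ${\bf y}_n$, so the user receives ${\bf P}({\bf Y})$. The scheme is \emph{correct} if ${\bf P}({\bf Y})$ determines every $\phi_b({\bf x}_k)$. Its \emph{rate} is $KB/(NS)$.
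\end{definition}

\begin{definition}
A scheme is \emph{$T$-private} if, for every set $\cT$ of $T$ servers, the submatrix ${\bf P}_\cT$ of columns indexed by $\cT$ is independent of $(\phi_1,\ldots,\phi_B)$. Equivalently, their mutual information is zero.
\end{definition}

\section{$T$-Private Computation of Systematically Encoded Data}

\subsection{Scheme Construction}

Let $\cD$ be an $[N,T]$ MDS code over $\F$ with $T\ge1$, and let ${\bf g}_1,\ldots,{\bf g}_T$ be the rows of ${\bf G}_\cD$. Put
\begin{equation}\label{E}
\cE=\operatorname{span}_\K\{\psi({\bf Y})\star{\bf d}\},
\end{equation}
where $\psi\in\cQ$, ${\bf d}\in\cD$, and ${\bf Y}$ runs over all encoded data matrices. By bilinearity of $\star$, this is the code called $\cC^\cQ\star\cD_\K$ in \cite{karpuk}.

Fix an integer $1\le F\le\min\{D_\cE-1,K\}$, and let $S=\lceil KB/F\rceil$. Number the pairs $(b,k)$ by $j=(b-1)K+k$. The \emph{request matrix} $\bPhi\in\cQ^{S\times N}$ is formed by writing, for each pair, $\phi_b$ in row $\lceil j/F\rceil$ and column $k$. We call these cells \emph{filled} and set all others to zero. A row receives at most $F\le K$ consecutive numbers $j$. These are distinct modulo $K$, so no cell is filled twice.

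The user draws $\bPsi\in\cQ^{S\times T}$ uniformly, independently of everything else, and sends
\begin{equation}\label{P}
{\bf P}=\bPhi+\bPsi{\bf G}_\cD.
\end{equation}

\subsection{Proofs of Correctness and $T$-Privacy}

\begin{theorem}\label{main}
Let $\cC$ be systematic, $\cQ$ an $\F$-linear query space, $\cD$ an $[N,T]$ MDS code, and $1\le F\le\min\{D_\cE-1,K\}$. For every $B$, the scheme (\ref{P}) is correct and $T$-private, with $\lceil KB/F\rceil$ iterations. In particular, its rate is $F/N$ when $F$ divides $KB$.
\end{theorem}

\begin{IEEEproof}
Let $\cT$ be a set of $T$ servers. The matrix $({\bf G}_\cD)_\cT$ is invertible, so for any fixed $\phi_1,\ldots,\phi_B$ the map
\[
\bPsi\longmapsto\bPhi_\cT+\bPsi({\bf G}_\cD)_\cT={\bf P}_\cT
\]
permutes $\cQ^{S\times T}$. Hence ${\bf P}_\cT$ is uniform whatever the $\phi_b$ are, which is $T$-privacy.

Row $s$ of ${\bf P}({\bf Y})-\bPhi({\bf Y})$ is the codeword
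\[
\sum_{t=1}^T\Psi_{st}({\bf Y})\star{\bf g}_t\in\cE.
\]
It agrees with row $s$ of ${\bf P}({\bf Y})$ outside the filled cells. No other codeword does, since the row has fewer than $D_\cE$ filled cells. The user can therefore find it and subtract it, and so learns $\bPhi({\bf Y})$. The filled cells of this matrix hold all the values $\phi_b({\bf y}_k)=\phi_b({\bf x}_k)$.
\end{IEEEproof}

\subsection{$T$-Private Computation of Polynomial Functions}

\begin{theorem}\label{rs}
Let $\cC=\mathcal{RS}_K(\boldsymbol\alpha)$, encoded systematically, and $\cD=\mathcal{RS}_T(\boldsymbol\alpha)$. Suppose that every function in $\cQ$ is given by a polynomial of total degree at most $G$, where $G\ge1$, and that $H\ge1$ in (\ref{H}). Then $D_\cE>H$. Thus Theorem~\ref{main} applies with $F=\min\{H,K\}$, and for $F$ dividing $KB$ the rate is
\[
\min\{N-G(K-1)-T,\,K\}/N.
\]
\end{theorem}

\begin{IEEEproof}
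We have ${\bf y}_n={\bf u}(\alpha_n)$ for some vector ${\bf u}\in\K[z]^{M\times1}$ of polynomials of degree less than $K$. So $\psi({\bf Y})\star{\bf d}$ lists the values at the $\alpha_n$ of a polynomial $\psi({\bf u}(z))\,d(z)$ of degree at most
\[
G(K-1)+T-1=N-H-1.
\]
Linear combinations obey the same bound. A non-zero word of $\cE$ thus has at most $N-H-1$ zeros, so $D_\cE>H$.
\end{IEEEproof}

This is the rate of \cite[Thm.~3]{karpuk}. That statement also allows $H=0$, where the rate is zero and nothing needs proof.

\begin{example}
Take $N=8$, $K=3$ and $G=T=B=2$. Then $F=2$, $S=3$, and
\[
\bPhi=\begin{bmatrix}
\phi_1&\phi_1&0&0&\cdots&0\\
\phi_2&0&\phi_1&0&\cdots&0\\
0&\phi_2&\phi_2&0&\cdots&0
\end{bmatrix}.
\]
With a Vandermonde matrix ${\bf G}_\cD$, the queries are $P_{sn}=\Phi_{sn}+\Psi_{s1}+\alpha_n\Psi_{s2}$. In each row, the responses in the six unfilled cells determine a polynomial of degree at most $5$. Subtracting its values from the other two responses leaves two desired evaluations. The rate is $1/4$.
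\end{example}

\subsection{Comparison with the Original Proof}\label{compare}

For $F=\min\{D_\cE-1,K\}$, the queries (\ref{P}) have exactly the distribution of those in \cite{karpuk}. Indeed, choose a basis $\{\psi^q\}$ of $\cQ$ and write a row of $\bPsi$ as $\sum_q\psi^q{\bf a}^q$. The vectors ${\bf a}^q\in\F^{1\times T}$ are independent and uniform. The corresponding row of $\bPsi{\bf G}_\cD$ is $\sum_q\psi^q{\bf d}^q$, where the ${\bf d}^q={\bf a}^q{\bf G}_\cD$ are independent uniform words of $\cD$. This is the mask of \cite{karpuk}, and the values $\phi_b({\bf x}_k)$ are requested in the same order as there. So Theorem~\ref{main} contains \cite[Thm.~2]{karpuk} as stated.

The following steps of that proof are no longer needed.
\begin{enumerate}
\item The original chooses a basis of $\cQ$ and samples $\dim\cQ$ codewords in each iteration. We use one uniform matrix and no basis.
\item Its privacy argument has three stages: uniformity of the masks, a lemma on sums of independent random variables, and independence across iterations. One bijection replaces all three.
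\item It decodes with a parity-check matrix of $\cE$ and the independence of any $D_\cE-1$ of its rows. We use only the definition of $D_\cE$.
\item It describes the iterations in two cases, according to whether $F$ divides $K$, with a separate wrap-around query. The row index $\lceil j/F\rceil$ covers both.
\item For polynomials it uses three propositions, on base field extension, on polynomials as functions (via Schwartz-Zippel), and on the equality $\cC^\cQ=(\cC_\K)^{\star G}$. It also uses two star-product identities. The degree bound replaces all five.
\end{enumerate}

Avoiding the equality in the last item has a second benefit, as it can fail when $M<G$. Take characteristic $2$, $M=1$, $G=2$, $K=3$ and $N\ge5$. Then the span $\cC^\cQ$ of the vectors $\psi({\bf Y})$ is generated by the evaluations of $1,z,z^2,z^4$, while the star square of $\cC_\K$ has dimension $5$. The rate stated in \cite{karpuk} is achieved regardless, since Theorem~\ref{main} needs only a lower bound on $D_\cE$.

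\section{$T$-Private Computation with Other Request Matrices}

Until its last sentence, the proof of Theorem~\ref{main} uses only that the filled cells occupy fixed positions, fewer than $D_\cE$ in each row. For every such $\bPhi$, then, the queries (\ref{P}) are $T$-private and the user learns $\bPhi({\bf Y})$. We give two applications, neither of which is needed above.

\subsection{Replicated Data}

Suppose that $K=1$, every server stores ${\bf X}$, and $T<N$. Each $\psi({\bf Y})$ is a constant vector, so every word of $\cE$ has the form ${\bf a}{\bf G}_\cD$ with ${\bf a}\in\K^{1\times T}$. If such a word has $T$ zeros then ${\bf a}={\bf 0}$, so $D_\cE>N-T$. When $N-T$ divides $B$, write the $\phi_b$ row by row in the first $N-T$ columns of $\bPhi$. The rate is $(N-T)/N$, which recovers \cite[Thm.~1]{karpuk}.

\subsection{Using the Non-Systematic Servers}

In the setting of Theorem~\ref{rs}, a row may have $H$ filled cells, but we used at most $K$. Suppose that $H\ge K$, and put
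\[
L=G(K-1)+1,\qquad S=L,\qquad B=L+H-K.
\]
In row $s$ of $\bPhi$, write $\phi_s$ in each of the first $K$ columns. For $1\le i\le H-K$, also write $\phi_{L+i}$ in column
\[
K+1+\big((s+i)\bmod(N-K)\big).
\]

\begin{theorem}\label{better}
Under the hypotheses of Theorem~\ref{rs}, suppose that $H\ge K$. The scheme (\ref{P}) with this request matrix has block length $B=N-K-T+1$, is correct and $T$-private, and has rate
\[
\frac{K}{G(K-1)+1}\cdot\frac{N-K-T+1}{N}.
\]
\end{theorem}

\begin{IEEEproof}
Since $H-K\le N-K$, the columns used in a row are distinct. Each row has $H<D_\cE$ filled cells, so the scheme is $T$-private and the user learns $\bPhi({\bf Y})$. This gives $\phi_s({\bf x}_k)$ for all $s\le L$ and $k\le K$.

Since $N-K\ge N-H=L+T-1\ge L$, each $\phi_{L+i}$ appears in $L$ distinct columns. With ${\bf u}$ as in the proof of Theorem~\ref{rs}, the user thus knows $L$ values of the polynomial $\phi_{L+i}({\bf u}(z))$, whose degree is less than $L$. Interpolation gives its values $\phi_{L+i}({\bf x}_k)$ at $\alpha_1,\ldots,\alpha_K$. The rate is $KB/(NL)$.
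\end{IEEEproof}

This rate exceeds the rate $K/N$ of \cite{karpuk} when $H>K$. When $G,K\ge2$ it also exceeds $KH/(NL)$, the rate of the Lagrange scheme of \cite{raviv} without stragglers, adversaries or data privacy. For $N=10$ and $K=G=T=2$ it is $7/15$, against $1/5$ and $2/5$ respectively. For $G=1$ it is the PIR rate of \cite{fghk}.

Recovering a function by interpolation comes from \cite{raviv}, and serving requests in parallel on disjoint sets of servers appears for PIR in \cite{transitive}. For non-colluding servers, \cite{obead1,obead2} already use the systematic servers alongside sets of $L$ servers, and we claim no novelty for $T=1$. The rate $H/N$ is attained in \cite{zhu}, but with non-systematic storage in which different stripes of the data use different interpolation points.

\section{Conclusions and Future Work}

Written as ${\bf P}=\bPhi+\bPsi{\bf G}_\cD$, the scheme of \cite{karpuk} can be verified directly from its hypotheses. The MDS property gives privacy, $F<D_\cE$ gives decoding, and $F\le K$ lets each iteration fit on the systematic servers. Other schemes arise by changing $\bPhi$ alone.

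We have proved no upper bounds. For $G,K\ge2$ and $H>K$, the rate of Theorem~\ref{better} remains below $H/N$. We do not know whether this gap can be closed for systematic Reed-Solomon storage with a block length independent of $M$.

\end{document}
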